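\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\DeclareMathOperator{\clip}{clip}

\title{Faster Convergence of Multicalibration Gradient Boosting\\ via a Secant Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haimovich et al.\ (2026) proved that multicalibration gradient boosting reaches empirical multicalibration error $O(1/\sqrt T)$ within $T$ rounds. We improve the rate to $O(1/T)$, for weak learners that are Lipschitz in the prediction feature, by adding one explicit correction to each round. The correction needs no further call to the boosting oracle. The bound allows any shrinkage and an inexact oracle, and it covers the log-loss without strong convexity. Some change to the algorithm is necessary: the uncorrected iteration has error $\Omega(1/\sqrt T)$ already with three data points and two Lipschitz, well-conditioned weak learners. For such learners and a strongly convex loss, the corrected iteration converges linearly from every initial predictor. We also improve the population bound for the log-loss from $\tilde O((p/n)^{1/6})$ to $\tilde O(n^{-1/3})$, where $n$ is the sample size and $p$ the number of weak learners. When the optimal predictor is bounded, a multilevel variant attains $\tilde O(\sqrt{p/n})$.
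\end{abstract}

\section{Introduction}
A predictor is multicalibrated if its residuals are uncorrelated with every member of a class of tests that may inspect both the features and the prediction \citep{hebert2018}. Such tests detect bias that is confined to one subpopulation and one range of scores. A practical way to pass them is to fit a boosted ensemble with the current prediction as an extra feature, add the ensemble to the predictor, and repeat. This is multicalibration gradient boosting, the method behind MCGrad \citep{tax2026}.

\textbf{The Square-Root Rate.} \citet{haimovich2026} showed that the best of the first $T$ iterates has empirical multicalibration error $O(1/\sqrt T)$, assuming that the loss is strongly convex along the trajectory. Later analyses of more general schemes arrive at the same exponent \citep{ye2026,globus2026}. They share one mechanism: a violation of size $\alpha$ allows the loss to be lowered by order $\alpha^2$, and this can happen only $O(1/\alpha^2)$ times. A single gradient step already achieves that decrease, whereas each round solves an entire regression problem. Is the square root an artifact of the analysis? If not, can the same oracle be used to better effect? And would fewer rounds lead to better generalization?

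In this paper, we answer these three questions. The $1/\sqrt T$ rate is tight for the standard algorithm, at every step size and even for Lipschitz, well-conditioned weak learners (Theorem~\ref{thm:lower}). Our main result is that the rate becomes $O(1/T)$ once each round ends with a step along the \emph{difference} between the weak learners evaluated at the new and at the old predictions (Theorem~\ref{thm:main}). We call this step a secant correction. It also helps for hard splits on a fine grid, and it retains the $O(1/\sqrt T)$ rate for arbitrary bounded weak learners (Theorem~\ref{thm:rough}). For well-conditioned learners it gives linear convergence from any starting point (Theorem~\ref{thm:linear}); the linear rate of \citet{haimovich2026} requires a small initial residual. Finally, we improve the exponent of their population bound from $1/6$ to $1/3$ while removing its dependence on the number of weak learners, and to $1/2$ when the optimal predictor is bounded (Section~\ref{sec:pop}). All our predictors are deterministic.

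\section{Related Work}
\textbf{Foundations of Multicalibration.} The potential argument behind the square-root rate was used for multicalibration by \citet{hebert2018}, and with regression oracles by \citet{globus2023}. Tests that are Lipschitz in the prediction define the low-degree and smooth multicalibration of \citet{gopalan2022}. \citet{casacuberta2026} construct randomized predictors that satisfy smooth swap multicalibration using $O(1/\alpha^2)$ calls to a conditional multiaccuracy oracle, and smooth omniprediction using $O(1/\alpha)$ calls. Their oracle and error measures differ from ours.

\textbf{Multicalibration via Gradient Boosting.} Feeding the prediction back to a tree ensemble was proposed by \citet{jin2025} and \citet{tax2026}. The closest work is \citet{haimovich2026}, whose model we adopt and who list tightness and faster rates among their open problems. \citet{ye2026} prove an $O(1/T)$ bound on the excess \emph{risk} of a general boosting scheme, which yields $O(1/\sqrt T)$ for the multicalibration error, and they obtain geometric rates under a Polyak--\L{}ojasiewicz condition. \citet{globus2026} relate the expressiveness of the augmented class to the notion of calibration attained; they reach correlation $\alpha$ in $O(1/\alpha^2)$ rounds. Our $O(1/T)$ bound is on the multicalibration error itself.

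\textbf{Sample Complexity.} For the expected calibration error, the minimax sample complexity of multicalibration is $\tilde\Theta(\alpha^{-3})$ \citep{collina2026}, and it can be attained with an ERM oracle \citep{okoroafor2026}. \citet{noarov2026} derandomize online-to-batch procedures to obtain sample-optimal deterministic predictors, including for finite families of tests. We therefore claim no new minimax exponent. Section~\ref{sec:pop} concerns what boosting achieves with $O(1/\alpha)$ oracle calls.

\textbf{Extragradient Methods.} Our correction resembles the one in the forward--backward--forward method of \citet{tseng2000}, a relative of the extragradient method \citep{korpelevich1976}. The cancellation of two Bregman divergences in our proof parallels the $O(1/T)$ analysis of mirror-prox \citep{nemirovski2004}. Those results concern monotone operators. We assume no monotonicity of the multicalibration error, and we use the training loss as the potential.

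\section{Preliminaries and Problem Setup}
\textbf{Multicalibration and Notation.} The data $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from a distribution $\mathcal D$. We write $\E$ for expectation under $\mathcal D$, $\E_n$ for the sample mean, and $\|h\|_n^2=\E_n[h^2]$. The $p$ weak learners form a vector $b(x,u)\in\R^p$, where $u\in\R$ is the prediction feature. Given a predictor $f$ and a link $\phi$, we abbreviate $b(f)=b(x,f(x))$ and $r(f)=y-\phi(f(x))$. The empirical and population multicalibration errors are
\[
\Eh(f)=\E_n[b(f)\,r(f)],\qquad \Ep(f)=\E[b(f)\,r(f)],
\]
and $G(f)=\E_n[b(f)b(f)^\top]$ is the Gram matrix of the weak learners. For a loss $\ell$, the training loss is $V(f)=\E_n[\ell(y,f(x))]$ and the risk is $R(f)=\E[\ell(y,f(x))]$. \citet{haimovich2026} use sums in place of means, so their training loss and oracle errors are $n$ times ours.

\textbf{The Corrected Boosting Framework.} Algorithm~\ref{alg:main} states the method. With $\beta_t=0$ it is the algorithm of \citet{haimovich2026} with unit rescaling weights, which we call the \emph{uncorrected} algorithm. The correction costs one computation of $\Eh$ and two evaluations of the function $\lambda_t^\top b$. Storing $(\theta_t,\beta_t\lambda_t)$ for each round defines the predictors at new points.

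\begin{algorithm}[h]
\caption{Multicalibration Gradient Boosting with a Secant Correction}\label{alg:main}
\begin{algorithmic}[1]
\Require Initial predictor $f_0$, shrinkage $\eta\in(0,1]$, number of rounds $T$, a rule for $\beta_t$.
\For{$t=0,\dots,T-1$}
\State Fit: obtain $\theta_t$ from the oracle, and set $h_t=\theta_t^\top b(f_t)$ and $g_t=f_t+h_t$.
\State Audit: set $\lambda_t=\Eh(g_t)/\|\Eh(g_t)\|_2$, or $\lambda_t=0$ if $\Eh(g_t)=0$.
\State Form the secant $d_t=\lambda_t^\top\big(b(g_t)-b(f_t)\big)$.
\State Update: $f_{t+1}=f_t+\eta(h_t+\beta_td_t)$.
\EndFor
\State \Return the candidate $g_t$ with the smallest $\|\Eh(g_t)\|_2$.
\end{algorithmic}
\end{algorithm}

\textbf{Why the Correction Works.} Consider the squared loss, an exact oracle, and learners that are $L_b$-Lipschitz in $u$. After the fit, the residual $r(g_t)$ is orthogonal to $b(f_t)$. Subtracting $\lambda_t^\top b(f_t)$ from the most violated test $\lambda_t^\top b(g_t)$ therefore leaves its correlation with the residual unchanged, while the difference has norm at most $L_b\|h_t\|_n$. The fit and a line search along $d_t$ together lower the loss by at least
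\[
\frac{\|h_t\|_n^2}{2}+\frac{\|\Eh(g_t)\|_2^2}{2L_b^2\|h_t\|_n^2}\;\ge\;\frac{\|\Eh(g_t)\|_2}{L_b}.
\]
When the fit gains little, the secant is short and the line search gains more. The total gain is linear in the multicalibration error.

\section{Main Results}\label{sec:main}
This section treats the empirical error; the sample may be arbitrary. The proofs are in Appendix~\ref{app:emp}.

\textbf{Proof Techniques.} Two ingredients are new: the use of the orthogonality produced by the oracle to shorten the descent direction, and an instance on which the uncorrected error vector rotates while hardly shrinking. The rest is convex analysis, with the self-concordance bounds of \citet{bach2010} for the log-loss.

We use the following assumptions, of which (A1) is in force throughout.
\begin{itemize}
\item[(A1)] \textbf{Loss.} $\ell\ge0$ and $\partial\ell(y,u)/\partial u=\phi(u)-y$, where $\phi$ is non-decreasing and $L$-Lipschitz.
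\item[(A2)] \textbf{Oracle.} $V(g_t)\le\inf_{\theta\in\R^p}V(f_t+\theta^\top b(f_t))+\epsilon_t$. The oracle is exact if $\epsilon_t=0$.
\item[(A3)] \textbf{Lipschitz learners.} $\|b(x,u)-b(x,v)\|_2\le L_b|u-v|$ for all $x,u,v$, with $L_b>0$.
\item[(A4)] \textbf{Bounded learners.} $\|b(x,u)\|_2\le B_2$ for all $x,u$.
\end{itemize}
The squared loss satisfies (A1) with $L=1$, and the log-loss with $y\in\{0,1\}$ satisfies it with $L=1/4$. Together, (A3) and (A4) are condition (G2) of \citet{haimovich2026}. We let $\bar M^2$ bound the eigenvalues of $G(f_t)$ and $G(g_t)$ over the rounds considered; under (A4) one may take $\bar M=B_2$.

For comparison, Theorem~4.1 and Eq.~(6) of \citet{haimovich2026} give, for the uncorrected algorithm with an exact oracle,
\begin{equation}\label{eq:old}
\min_{t<T}\|\Eh(f_t)\|_2\le 2L\bar M\sqrt{\frac{V(f_0)}{\eta mT}},
\end{equation}
provided that $V$ is $m$-strongly convex on each segment $[f_t,g_t]$ and $\eta\le m/(2L)$. Here and below, strong convexity refers to $\|\cdot\|_n$.

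\subsection{Computational Guarantees}
Our main theorem bounds the sum of the multicalibration errors, where the argument behind \eqref{eq:old} bounds the sum of their squares.

\begin{theorem}[$O(1/T)$ Convergence]\label{thm:main}
Assume (A2) and one of the following, with the indicated value of $\beta$:
\begin{itemize}
\item[(a)] (A3) holds, $V$ is $m$-strongly convex on each segment $[f_t,g_t]$, and $\beta=\sqrt{m/(2L)}/L_b$;
\item[(b)] $\ell$ is the log-loss, (A3)--(A4) hold, and $\beta=1/(2L_b+2B_2)$;
\item[(c)] $\|b(x,u)-b(x,v)\|_2\le H|\phi(u)-\phi(v)|$ for all $x,u,v$, and $\beta=1/(\sqrt2LH)$.
\end{itemize}
Run Algorithm~\ref{alg:main} with any $\eta\in(0,1]$ and with $\beta_t=\beta$, or with any $\beta_t$ such that $V(g_t+\beta_td_t)\le V(g_t+\beta d_t)$. Then, for every $T\ge1$,
\[
\sum_{t=0}^{T-1}\|\Eh(g_t)\|_2\le\frac{V(f_0)}{\eta\beta}+\sum_{t=0}^{T-1}\Big(\bar M\sqrt{2L\epsilon_t}+\frac{2\epsilon_t}{\beta}\Big).
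\]
In particular, with an exact oracle, $V(f_t)$ is non-increasing, $\Eh(g_t)\to0$, and
\[
\min_{t<T}\|\Eh(g_t)\|_2\le\frac{V(f_0)}{\eta\beta\,T}.
\]
\end{theorem}

Case (a) contains the squared loss, with $m=L=1$. Case (b) allows unbounded logits and, with $\epsilon_t>0$, separable data. Case (c) covers learners that read the predicted mean $\phi(u)$. No conditioning of $G$ is required, and the term $\bar M\sqrt{2L\epsilon_t}$ is the noise floor already present in Eq.~(6) of \citet{haimovich2026}.

\emph{Proof idea.} The first-order gain from the step $\beta d_t$ is $\beta\|\Eh(g_t)\|_2$, up to the oracle error. We choose $\beta$ so that the curvature cost of this step is covered by the gain from the fit. The first-order gains then telescope (Appendix~\ref{app:main}).

\begin{remark}[Other norms]
With an exact oracle, the proof uses only $\lambda_t^\top\Eh(g_t)=\|\Eh(g_t)\|$ and $|\lambda_t^\top v|\le\|v\|$ for all $v$. It therefore applies to any norm on $\R^p$, with $\lambda_t$ a suitable dual vector. For the maximum norm, $d_t$ involves only the most violated weak learner, and $L_b$ and $B_2$ are bounds on individual learners.
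\end{remark}

For discontinuous learners we use the step
\begin{equation}\label{eq:short}
\beta_t=\frac{\E_n[d_t\,r(g_t)]}{L\|d_t\|_n^2}\qquad(\beta_t=0\text{ if }\|d_t\|_n=0),
\end{equation}
which is the exact line search for the squared loss.

\begin{theorem}[Non-Lipschitz Learners]\label{thm:rough}
Assume (A2) with $\epsilon_t\le\epsilon$. Run Algorithm~\ref{alg:main} with any $\eta\in(0,1]$ and the step \eqref{eq:short}, and set $\tau=2\sqrt{L\,(V(f_0)/(\eta T)+2\epsilon)}$. Then
\[
\min_{t<T}\|\Eh(g_t)\|_2\le2\bar M\tau+\bar M\sqrt{2L\epsilon}.
\]
If $\|b(x,u)-b(x,v)\|_2\le H|\phi(u)-\phi(v)|^\nu+\zeta$ for all $x,u,v$, with $\nu\in(0,1]$, then the term $2\bar M\tau$ may be replaced by $H\tau^{1+\nu}+\zeta\tau$.
\end{theorem}

The first bound recovers the rate \eqref{eq:old} without strong convexity. As an example of the second, take hard splits $b(x,u)=q(x)\otimes(\mathbf 1\{\phi(u)\le j/k\})_{j=1}^k$ with $\|q(x)\|_2\le1$. At most $k|\phi(u)-\phi(v)|+1$ thresholds separate two predictions, so we may take $(H,\nu,\zeta)=(\sqrt k,1/2,1)$. With an exact oracle, the error is $O(\sqrt k\,T^{-3/4}+T^{-1/2})$. Since $\bar M$ can be of order $\sqrt k$, the bound \eqref{eq:old} gives $O(\sqrt k\,T^{-1/2})$.

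\subsection{When is Convergence Linear?}
Theorem~4.2 of \citet{haimovich2026} gives a linear rate for the squared loss when $L_A\|\mathbf y-f_0\|_2<1$, where $L_A$ is the Lipschitz constant of the projector onto the span of the weak learners. They bound $L_A$ for Lipschitz, well-conditioned learners. For such learners, the correction removes the condition on the initial residual.

\begin{theorem}[Global Linear Convergence]\label{thm:linear}
Assume (A3) and an exact oracle. Suppose that, for all $t$, $V$ is $m$-strongly convex on $[f_t,g_t]$ and the nonzero eigenvalues of $G(f_t)$ are at least $\sigma^2>0$. Run Algorithm~\ref{alg:main} with $\eta=1$, taking $\beta_t=0$ if $\|\Eh(g_t)\|_2\le\frac12\|\Eh(f_t)\|_2$ and the step \eqref{eq:short} otherwise. Let $N=\lfloor 8LL_b^2V(f_0)/(m\sigma)^2\rfloor$. Then:
\begin{enumerate}
\item $\|\Eh(f_{t+1})\|_2\le\frac12\|\Eh(f_t)\|_2$ in all but at most $N$ rounds.
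\item For every $T$, $\ \min_{t\le T}\|\Eh(f_t)\|_2\le2\bar M\sqrt{2LV(f_0)}\;2^{-T/(N+1)}$.
\item The predictions $f_t$ converge on the sample to a limit $f_\infty$ with $\Eh(f_\infty)=0$.
\end{enumerate}
\end{theorem}

\emph{Proof idea.} Conditioning makes the length of the secant $O(\|\Eh(f_t)\|_2)$. If the fit fails to halve the error, the correction lowers the loss by a fixed amount, however small the error is (Appendix~\ref{app:linear}).

\subsection{Lower Bounds}
The next result shows that no analysis of the uncorrected algorithm can improve the dependence of \eqref{eq:old} on $\eta T$, even under all the regularity assumptions made above.

\begin{theorem}[Tightness]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1]$ and $T\ge1$, each statement below holds on some instance with the squared loss, an exact oracle, $n=3$, $p=2$, $V(f_0)=1/2$, $L_b=5$, $B_2=3$, and $G(f)\succeq I/16$ for all $f$.
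\begin{enumerate}
\item The uncorrected algorithm satisfies, for all $t\le T$,
\[
\min\Big\{\|\Eh(f_t)\|_2,\ \|\Eh(g_t)\|_2,\ \frac1\eta\|f_{t+1}-f_t\|_n\Big\}\ge\frac{c}{\sqrt{1+\eta T}}.
\]
\item With the constant step $\beta$ of Theorem~\ref{thm:main}(a), $\|\Eh(g_t)\|_2\ge c/(1+\eta T)$ for all $t\le T$.
\end{enumerate}
\end{theorem}

On this family, reaching error $\alpha$ takes $\Omega(1/\alpha^2)$ uncorrected rounds in the worst case, against $O(\log(1/\alpha))$ rounds under Theorem~\ref{thm:linear}.

\emph{Proof idea.} We design learners for which the error vector has length of order $\omega$. An uncorrected round turns this vector by an angle of about $\eta\omega$ and changes its length by a factor $1+O(\eta\omega^2)$ (Appendix~\ref{app:lower}).

The eigenvalue condition in Theorem~\ref{thm:linear} cannot be dropped. This follows by embedding the classical hard quadratic of \citet{nesterov2004}.

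\begin{proposition}[No Linear Rate without Conditioning]\label{prop:span}
For every $T\ge1$ there is an instance with the squared loss, $p=1$, $L_b=1$ and $V(f_0)>0$ on which every sequence with $f_{t+1}\in f_0+\operatorname{span}\{b(f_0),\dots,b(f_t)\}$ satisfies $|\Eh(f_t)|\ge V(f_0)/(16T^2)$ for all $t\le T$.
\end{proposition}

The sequence $f_0,g_0,f_1,g_1,\dots$ of Algorithm~\ref{alg:main} has this form for every choice of $\beta_t$.

\section{Population Multicalibration Error and Generalization}\label{sec:pop}
For the log-loss, Theorem~5.1 and Corollary~5.2 of \citet{haimovich2026} give population error $\tilde O((p/n)^{1/6})$. They assume (A3)--(A4), strong convexity along the trajectory, and a bound on the fitted coefficients. We keep only (A3)--(A4). As in their result, $f_0$ is independent of the sample, and we assume $R(f_0)<\infty$. The proofs are in Appendix~\ref{app:pop}.

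\textbf{Sample Splitting.} Let $\beta=1/(2L_b+2B_2)$, and divide the sample into $2T$ batches of size $n'=\lfloor n/(2T)\rfloor\ge1$. Run Algorithm~\ref{alg:main} with $\eta=1$ and $\beta_t=\beta$, using two new batches in each round. On the first, $\theta_t$ minimizes the loss over the ball $\|\theta\|_2\le\beta$. The second provides the estimate $\Eh(g_t)$, which is used for $\lambda_t$ and for selecting the output $\hat g$.

\begin{theorem}[Dimension-Free Population Bound]\label{thm:pop1}
Consider the log-loss and assume (A3)--(A4). For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\|\Ep(\hat g)\|_2\le\frac{2(L_b+B_2)R(f_0)}{T}+4B_2\,\frac{5+\sqrt{2\log(2T/\delta)}}{\sqrt{n'}}.
\]
Taking $T\asymp n^{1/3}$ gives $\|\Ep(\hat g)\|_2=O\big(n^{-1/3}\sqrt{\log(n/\delta)}\big)$, with a constant that depends only on $L_b$, $B_2$ and $R(f_0)$.
\end{theorem}

Short secants also have small variance, so their correlation with the residual can be estimated from few points. We exploit this under a further assumption.
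\begin{itemize}
\item[(A5)] \textbf{Bounded range.} There are $A,m,B_r>0$ such that $|f_0|\le A$ and, almost surely, $\phi(-A)\le\E[y\mid x]\le\phi(A)$. For $|u|\le A+1$, we have $\phi'(u)\ge m$ and $|y-\phi(u)|\le B_r$.
\end{itemize}
For bounded $f_0$, this holds for the squared loss with bounded labels, and for the log-loss when $\Pr(y=1\mid x)$ is bounded away from $0$ and $1$.

\begin{theorem}[Parametric Rate]\label{thm:pop2}
Assume (A3)--(A5). There is a constant $C$, depending only on $L,L_b,B_2,m,B_r$ and $R(f_0)$, such that the following holds for all $\alpha,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg:multi} (Appendix~\ref{app:pop2}) stops after at most $C/\alpha$ oracle calls and
\[
C\,\frac{p\log(1/\alpha)+\log(1/\delta)}{\alpha^2}
\]
sample points, and it returns a predictor $\hat g$ with $\|\Ep(\hat g)\|_2\le C\alpha\log(1/\alpha)$. Each oracle call minimizes an empirical loss over a ball of coefficients.
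\end{theorem}

Thus $n$ points give error $\tilde O(\sqrt{p/n})$. The exponent of $n$ is optimal: with a single feature value and $b\equiv1$, the task is to estimate a Bernoulli mean.

\emph{Proof outline.} (1) From a fixed predictor, fit the same subproblem on batches of doubling size. (2) Test the secant between each two consecutive fits. (3) A violation found at level $k$ has cost $\tilde O(2^kp/\alpha)$ points, and correcting it lowers the risk by order $2^k\alpha$. The risk decrease per point is therefore the same at every level. (4) If no level shows a violation, the secants telescope and the last fit has small error.

\section{Conclusion}
The $1/\sqrt T$ rate is the true worst-case rate of uncorrected multicalibration gradient boosting. With the same oracle, one secant step per round gives $O(1/T)$ for Lipschitz learners and global linear convergence for well-conditioned ones. The same step leads to population rates of $\tilde O(n^{-1/3})$ and $\tilde O(\sqrt{p/n})$.

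\textbf{Limitations and Future Work.} The faster rates need some regularity in the prediction feature; for a fixed coarse grid of hard splits, our bound remains of order $1/\sqrt T$. Without conditioning, the best rate among the methods of Proposition~\ref{prop:span} lies between $1/T^2$ and $1/T$, and we do not determine it. The population bounds use fresh batches and constrained fits, and we do not claim that the dependence on $p$ in Theorem~\ref{thm:pop2} is optimal. We have not tested the correction experimentally.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:emp}

\subsection{Basic Inequalities}
\emph{Overview.} We record standard facts about Bregman divergences, and the consequences of (A2) used in the upper bounds.

Let $\psi$ be an antiderivative of $\phi$, and define
\[
D(u,v)=\psi(u)-\psi(v)-\phi(v)(u-v),\qquad J(u,v)=\psi(u)+\psi(v)-2\psi\Big(\frac{u+v}2\Big).
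\]
By (A1), $\ell(y,\cdot)-\psi$ is affine with slope $-y$. Hence, for any predictors $g$ and $h$,
\begin{equation}\label{eq:expand}
V(g+h)=V(g)-\E_n[h\,r(g)]+\E_n[D(g+h,g)],
\end{equation}
and the same identity holds with $R$ and $\E$. Since $\psi$ is convex and $L$-smooth,
\begin{equation}\label{eq:D}
\frac{(\phi(u)-\phi(v))^2}{2L}\le D(u,v)\le\frac L2(u-v)^2.
\end{equation}
With $w=(u+v)/2$, direct expansion gives $J(u,v)=D(u,w)+D(v,w)=D(u,v)-2D(w,v)$. Therefore
\begin{equation}\label{eq:J}
\frac{(\phi(u)-\phi(v))^2}{4L}\le J(u,v)\le D(u,v).
\end{equation}

\begin{lemma}\label{lem:oracle}
Under (A2), the vector $e_t=\E_n[b(f_t)r(g_t)]$ satisfies $\|e_t\|_2\le\bar M\sqrt{2L\epsilon_t}$. Moreover,
\begin{align}
\E_n[d_t\,r(g_t)]&\ge\|\Eh(g_t)\|_2-\bar M\sqrt{2L\epsilon_t},\label{eq:corr}\\
\E_n[J(f_t,g_t)]&\le V(f_t)-V(g_t)+2\epsilon_t.\label{eq:gain}
\end{align}
\end{lemma}
\begin{proof}
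For a unit vector $\lambda$ and $s\in\R$, the predictor $g_t+s\lambda^\top b(f_t)$ is feasible in (A2). By \eqref{eq:expand} and \eqref{eq:D}, $\epsilon_t\ge s\lambda^\top e_t-L\bar M^2s^2/2$. Maximizing over $s$ and $\lambda$ gives the bound on $e_t$. Inequality \eqref{eq:corr} follows because $\E_n[d_t\,r(g_t)]=\lambda_t^\top(\Eh(g_t)-e_t)$. Finally,
\[
\E_n[J(f_t,g_t)]=V(f_t)+V(g_t)-2V(f_t+h_t/2),
\]
and $V(f_t+h_t/2)\ge V(g_t)-\epsilon_t$ by (A2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Overview.} In each of the three cases we show that
\begin{equation}\label{eq:adm}
\E_n[D(g_t+\beta d_t,g_t)]\le\E_n[J(f_t,g_t)].
\end{equation}
Lemma~\ref{lem:oracle} then gives a per-round decrease that is linear in the error.

\textbf{Case (a).} By \eqref{eq:D} and (A3), the left side of \eqref{eq:adm} is at most $L\beta^2L_b^2\|h_t\|_n^2/2=m\|h_t\|_n^2/4$. Strong convexity on $[f_t,g_t]$ bounds the right side from below by the same quantity.

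\textbf{Case (b).} We prove the pointwise statement
\begin{equation}\label{eq:logit}
D(v+z,v)\le J(u,v)\qquad\text{whenever }|z|\le\beta\|b(x,u)-b(x,v)\|_2.
\end{equation}
Put $a=|u-v|$. By (A3)--(A4), $|z|\le\beta\min\{L_ba,2B_2\}$, so $(2+a)|z|\le\beta(2L_ba+2B_2a)=a$. Using $e^{a/2}\ge1+a/2$, we get
\[
|z|\le\frac a{2+a}\le1-e^{-a/2}\le1.
\]
The sigmoid satisfies $|\phi''|\le\phi'$, and hence $e^{-|s|}\phi'(v)\le\phi'(v+s)\le e^{|s|}\phi'(v)$ for all $s$. Integrating the upper bound twice,
\[
D(v+z,v)\le\phi'(v)\big(e^{|z|}-1-|z|\big)\le\phi'(v)z^2.
\]
With $\pm$ denoting the sign of $u-v$, the lower bound gives
\[
J(u,v)=\int_0^a\min\{s,a-s\}\,\phi'(v\pm s)\,ds\ge\phi'(v)\int_0^a\min\{s,a-s\}\,e^{-s}\,ds=\phi'(v)\big(1-e^{-a/2}\big)^2.
\]
The last three displays prove \eqref{eq:logit}, and averaging gives \eqref{eq:adm}.

\textbf{Case (c).} By \eqref{eq:D}, the left side of \eqref{eq:adm} is at most
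\[
\frac{L\beta^2H^2}2\|\phi(g_t)-\phi(f_t)\|_n^2=\frac{\|\phi(g_t)-\phi(f_t)\|_n^2}{4L},
\]
and \eqref{eq:J} applies.

\textbf{Per-Round Decrease.} Combining \eqref{eq:expand}, \eqref{eq:adm} and Lemma~\ref{lem:oracle},
\begin{align*}
V(g_t+\beta d_t)&\le V(g_t)-\beta\,\E_n[d_t\,r(g_t)]+\E_n[J(f_t,g_t)]\\
&\le V(f_t)-\beta\|\Eh(g_t)\|_2+\beta\bar M\sqrt{2L\epsilon_t}+2\epsilon_t.
\end{align*}
By hypothesis, $V(g_t+\beta_td_t)$ obeys the same bound. Since $f_{t+1}=(1-\eta)f_t+\eta(g_t+\beta_td_t)$ and $V$ is convex,
\[
V(f_{t+1})\le V(f_t)-\eta\beta\Big(\|\Eh(g_t)\|_2-\bar M\sqrt{2L\epsilon_t}-\frac{2\epsilon_t}\beta\Big).
\]

\textbf{Summing over Rounds.} Summing over $t<T$ and using $V(f_T)\ge0$ proves the first bound. For an exact oracle, the last display shows that $V(f_t)$ is non-increasing. Also $\sum_{t\ge0}\|\Eh(g_t)\|_2\le V(f_0)/(\eta\beta)$, which gives the remaining claims. \qed

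\subsection{Proof of Theorem~\ref{thm:rough}}
\emph{Overview.} We find a round in which both the fit and the correction gain little. In that round, the secant is short and only weakly correlated with the residual.

Let $s_t=\E_n[d_t\,r(g_t)]$ and $c_t=s_t^2/(2L\|d_t\|_n^2)$, with $c_t=0$ if $\|d_t\|_n=0$. For the step \eqref{eq:short}, \eqref{eq:expand} and \eqref{eq:D} give
\begin{equation}\label{eq:ct}
V(g_t+\beta_td_t)\le V(g_t)-c_t.
\end{equation}
Let $a_t=\E_n[J(f_t,g_t)]\ge0$. By \eqref{eq:gain} and convexity, $V(f_{t+1})\le V(f_t)-\eta(a_t+c_t-2\epsilon)$. Some $t<T$ therefore satisfies
\[
a_t+c_t\le\frac{V(f_0)}{\eta T}+2\epsilon=\frac{\tau^2}{4L}.
\]
For this $t$ we have $|s_t|=\sqrt{2Lc_t}\,\|d_t\|_n\le\tau\|d_t\|_n$, so \eqref{eq:corr} yields
\[
\|\Eh(g_t)\|_2\le\tau\|d_t\|_n+\bar M\sqrt{2L\epsilon}.
\]
The first claim follows from $\|d_t\|_n\le2\bar M$. For the second, \eqref{eq:J} gives $\|\phi(g_t)-\phi(f_t)\|_n\le\tau$. The triangle inequality and Jensen's inequality then give $\|d_t\|_n\le H\tau^\nu+\zeta$. \qed

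\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\emph{Overview.} We bound the length of the fit by the current error, and use this to count the rounds in which the correction is applied.

\textbf{Length of the Fit.} Projecting $\theta_t$ onto the range of $G(f_t)$ does not change $h_t$ on the sample, so we may assume $\|h_t\|_n\ge\sigma\|\theta_t\|_2$. By strong convexity and $e_t=0$,
\[
m\|h_t\|_n^2\le\E_n\big[h_t\big(r(f_t)-r(g_t)\big)\big]=\theta_t^\top\Eh(f_t)\le\frac{\|h_t\|_n}\sigma\|\Eh(f_t)\|_2.
\]
Hence $\|h_t\|_n\le\|\Eh(f_t)\|_2/(m\sigma)$.

\textbf{Counting Corrections.} Call round $t$ \emph{corrected} if $\|\Eh(g_t)\|_2>\frac12\|\Eh(f_t)\|_2$. In such a round, $s_t=\|\Eh(g_t)\|_2>0$ and $0<\|d_t\|_n\le L_b\|h_t\|_n\le2L_bs_t/(m\sigma)$. By \eqref{eq:ct},
\[
V(f_{t+1})\le V(g_t)-\frac{(m\sigma)^2}{8LL_b^2}\le V(f_t)-\frac{(m\sigma)^2}{8LL_b^2}.
\]
In every other round, $f_{t+1}=g_t$, the loss does not increase, and the error is at least halved. Since $V\ge0$, there are at most $N$ corrected rounds. This proves part 1.

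\textbf{Rate and Limit.} The coefficient vector $\theta=0$ satisfies (A2) with error $V(f_t)\le V(f_0)$. The first claim of Lemma~\ref{lem:oracle}, applied to this choice, gives $\|\Eh(f_t)\|_2\le\bar M\sqrt{2LV(f_0)}$ for all $t$. Among the first $T$ rounds there is a run of at least $(T-N)/(N+1)\ge T/(N+1)-1$ consecutive rounds without correction, which proves part 2. After the last corrected round, $\|\Eh(f_t)\|_2$ decays geometrically and $\|f_{t+1}-f_t\|_n\le\|\Eh(f_t)\|_2/(m\sigma)$. The prediction vectors thus form a Cauchy sequence. By (A1) and (A3), $\Eh$ is continuous, so it vanishes at the limit. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{Overview.} We define a region on which the error has size of order $\omega$. Membership in the region is determined by two quantities, and each uncorrected round changes them by $O(\eta\omega^2)$. All constants in this proof are absolute.

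\textbf{The Instance.} Let $v_1,v_2,v_3\in\R^2$ be unit vectors at mutual angles $2\pi/3$, so that $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=\frac32I$. Let $Q$ be the rotation by $\pi/2$, and let $0<\omega\le1/80$. Take three distinct points $x_i$ with labels $y_i=0$, and set
\[
b(x_i,u)=\frac{v_i+\omega\log(\bar u)\,Qv_i}{\bar u},\qquad \bar u=\min\{2,\max\{1/2,u\}\}.
\]
Then $\|b\|_2\le3$. On $(1/2,2)$ the derivative in $u$ is $(-v_i+\omega(1-\log u)Qv_i)/u^2$, which has norm at most $5$, so (A3) holds with $L_b=5$. For all $f$ and $\theta$,
\[
\|\theta^\top b(f)\|_n\ge\frac12\Big(\frac1{\sqrt2}-\omega\log2\Big)\|\theta\|_2\ge\frac{\|\theta\|_2}4,
\]
so $G(f)\succeq I/16$.

\textbf{The Region.} For a positive predictor $f$, let $z(f)=\sum_iv_i\log f(x_i)$, and define
\[
\mathcal K=\Big\{f>0:\ \tfrac13\le V(f)\le\tfrac23,\quad\tfrac1{400}\le\|z(f)\|_2^2\le\tfrac1{25}\Big\}.
\]
We have $\|z(f)\|_2^2=\frac12\sum_{i<j}\log^2\big(f(x_i)/f(x_j)\big)$. On $\mathcal K$, the ratio of any two values of $f$ is therefore at most $e^{\sqrt2/5}<4/3$. Since $\|f\|_n^2=2V(f)\in[2/3,4/3]$, all values lie in $[0.6,1.6]$. The clipping is inactive there, so for $f\in\mathcal K$,
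\begin{equation}\label{eq:rot}
\Eh(f)=-\frac13\sum_if(x_i)\,b(x_i,f(x_i))=-\frac\omega3Qz(f),\qquad\frac\omega{60}\le\|\Eh(f)\|_2\le\frac\omega{15}.
\end{equation}
Let $f_0$ be the positive multiple of $(e^{1/10},1,1)$ with $V(f_0)=1/2$. Then $\|z(f_0)\|_2^2=1/100$.

\textbf{One Uncorrected Step.} Fix $f\in\mathcal K$ and $s\in(0,1]$. The exact fit is $h=\theta^\top b(f)$ with $G(f)\theta=\Eh(f)$. Thus $\|\theta\|_2\le16\omega/15$ and $|h(x_i)|\le4\omega$, and $f+sh$ takes values in $[1/2,2]$. Expanding the logarithm and using $v_i/f(x_i)=b(x_i,f(x_i))+O(\omega)$,
\begin{align*}
z(f+sh)-z(f)&=s\sum_i\frac{v_i}{f(x_i)}\,h(x_i)+O(s\omega^2)\\
&=3s\,G(f)\theta+O(s\omega^2)=-s\omega\,Qz(f)+O(s\omega^2).
\end{align*}
The vector $Qz(f)$ is orthogonal to $z(f)$. Also $V(f+sh)=V(f)-s(1-s/2)\|h\|_n^2$. Hence there is a constant $C_1$ such that
\begin{equation}\label{eq:drift}
\big|\,\|z(f+sh)\|_2^2-\|z(f)\|_2^2\,\big|+|V(f+sh)-V(f)|\le C_1s\omega^2.
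\end{equation}

\textbf{Part 1.} Take $\omega=c_1/\sqrt{1+\eta T}$, where $c_1\le1/80$ and $C_1c_1^2\le1/200$. For $t\le T$, the predictor $f_t$ is reached by $t$ steps with $s=\eta$, and $g_t$ by one further step with $s=1$. By induction and \eqref{eq:drift}, the total change in $V$ and in $\|z\|_2^2$ is at most $C_1\omega^2(1+\eta T)\le1/200$, and all these predictors lie in $\mathcal K$. By \eqref{eq:rot}, their errors are at least $\omega/60$. Finally, $\Eh(f_t)=\E_n[b(f_t)h_t]$ gives $\|f_{t+1}-f_t\|_n/\eta=\|h_t\|_n\ge\|\Eh(f_t)\|_2/3\ge\omega/180$.

\textbf{Part 2.} Here $\beta L_b\le1$, so $|\beta d_t|\le|h_t|$ pointwise. If $f_t\in\mathcal K$, then $|f_{t+1}-f_t|\le8\eta\omega$ and $|g_t-f_t|\le4\omega$ at each point. Both $V$ and $\|z\|_2^2$ are Lipschitz on $[1/2,2]^3$. With $\omega=c_2/(1+\eta T)$ and $c_2$ small enough, the same induction keeps $f_t$ and $g_t$ in $\mathcal K$ for $t\le T$, and \eqref{eq:rot} applies. \qed

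\subsection{Proof of Proposition~\ref{prop:span}}
\emph{Overview.} In a suitable basis, each evaluation of the weak learner reaches one new coordinate, and the untouched coordinates keep the error large.

Let $n=2T$, and let $W$ be the $n\times n$ tridiagonal matrix with diagonal entries $1/2$ and adjacent entries $-1/4$. Write $W=U\operatorname{diag}(\mu_1,\dots,\mu_n)U^\top$, with $U$ orthogonal and $\mu_i\in[0,1]$. Put $w_0=(n,n-1,\dots,1)^\top$. Take distinct points $x_i$, the label vector $\mathbf y=U^\top w_0$, the initial predictor $f_0=0$, and $b(x_i,u)=\mu_i(y_i-u)$.

Identify predictors with their values on the sample, and set $w_t=U(\mathbf y-f_t)$. Then $Ub(f_t)=Ww_t$, and $Ww_0$ is supported on the first coordinate. By induction, $w_t-w_0$ is supported on the first $t$ coordinates. For $t\le T$,
\[
n\Eh(f_t)=w_t^\top Ww_t=\frac14\Big(w_{t,1}^2+\sum_{j<n}(w_{t,j}-w_{t,j+1})^2+w_{t,n}^2\Big)\ge\frac{n-t}4\ge\frac T4.
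\]
The claim follows because $nV(f_0)=\|w_0\|_2^2/2\le4T^3$. \qed

\section{Proofs for Section~\ref{sec:pop}}\label{app:pop}
We write $\|h\|_{\mathcal D}^2=\E[h^2]$. We use symmetrization, the contraction principle for Rademacher averages, and the bounded-differences inequality \citep{boucheron2013}. We also use Bernstein's inequality in the following dimension-free form \citep{pinelis1994}. Let $X$ be a random vector in a Euclidean space with $\|X\|_2\le a$ and $\E\|X\|_2^2\le v$. With probability at least $1-\delta'$, the mean $\bar X$ of $N$ independent copies satisfies
\begin{equation}\label{eq:bern}
\|\bar X-\E X\|_2\le C_{\rm B}\Big(\sqrt{\frac{v\log(2/\delta')}N}+\frac{a\log(2/\delta')}N\Big),
\end{equation}
where $C_{\rm B}$ is an absolute constant.

\subsection{Proof of Theorem~\ref{thm:pop1}}
\emph{Overview.} We repeat the descent argument with the risk as the potential. The optimality condition on the ball takes the place of orthogonality, and the sampling errors enter additively.

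\textbf{Concentration.} Let $\xi=B_2\big(5+\sqrt{2\log(2T/\delta)}\big)/\sqrt{n'}$. Condition on the batches used before round $t$, which fixes $f_t$. Consider the products $a_\lambda\rho_\theta$, where
\[
a_\lambda=\lambda^\top b(f_t)/B_2\quad(\|\lambda\|_2\le1),\qquad\rho_\theta=r\big(f_t+\theta^\top b(f_t)\big)\quad(\|\theta\|_2\le\beta).
\]
Both factors take values in $[-1,1]$. The Rademacher average of $\{a_\lambda\}$, taken without absolute values, is at most $1/\sqrt{n'}$. By contraction, that of $\{\rho_\theta\}$ is at most $\beta B_2/(4\sqrt{n'})\le1/(8\sqrt{n'})$. We have $a\rho=\frac14(a+\rho)^2-\frac14(a-\rho)^2$, and $s\mapsto s^2/4$ is $1$-Lipschitz on $[-2,2]$. A second contraction bounds the Rademacher average of the products by $9/(4\sqrt{n'})$.

Let $e_t=\E[b(f_t)r(g_t)]$, and let $\hat e_t$ be the corresponding mean over the first batch of round $t$. Symmetrization and bounded differences, applied to the supremum over $(\lambda,\theta)$, give $\|e_t-\hat e_t\|_2\le\xi$ with probability at least $1-\delta/(2T)$. The second batch is independent of $g_t$. Given $g_t$, the mean of $\|\Eh(g_t)-\Ep(g_t)\|_2$ is at most $B_2/\sqrt{n'}$, so bounded differences give $\|\Eh(g_t)-\Ep(g_t)\|_2\le\xi$ with the same probability. We work on the intersection of these $2T$ events.

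\textbf{Per-Round Decrease.} Here $f_{t+1}=g_t+\beta d_t$. Expanding both $R(f_t)$ and $R(f_{t+1})$ around $g_t$ by \eqref{eq:expand},
\[
R(f_t)-R(f_{t+1})=\beta\lambda_t^\top\Ep(g_t)+(\theta_t-\beta\lambda_t)^\top e_t+\E\big[D(f_t,g_t)-D(f_{t+1},g_t)\big].
\]
The last term is non-negative by \eqref{eq:logit} and \eqref{eq:J}. The gradient of the batch loss at $\theta_t$ is $-\hat e_t$, and $\beta\lambda_t$ lies in the ball, so $(\theta_t-\beta\lambda_t)^\top\hat e_t\ge0$. The middle term is therefore at least $-2\beta\xi$. The first term is at least $\beta(\|\Eh(g_t)\|_2-\xi)$. Hence
\[
R(f_t)-R(f_{t+1})\ge\beta\big(\|\Eh(g_t)\|_2-3\xi\big).
\]
Summing gives $\min_{t<T}\|\Eh(g_t)\|_2\le R(f_0)/(\beta T)+3\xi$. The population error of the selected candidate exceeds its estimate by at most $\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:pop2}}\label{app:pop2}
\emph{Overview.} Algorithm~\ref{alg:multi} proceeds in stages. We first show that its fits and estimates are accurate. We then charge the points used by each stage to the resulting decrease in risk, and finally bound the error of the output. Telescoping over doubling batches is an idea from multilevel Monte Carlo \citep{giles2008}. The analysis of a single fit is the usual fast-rate argument under a Bernstein condition \citep{bartlett2006}.

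\textbf{The Algorithm.} In this proof, $C$ denotes constants that depend only on the parameters listed in the theorem. For a sufficiently large constant $C_0$ of this kind, set
\[
K=\lceil\log_2(1/\alpha)\rceil,\qquad\Lambda=p\log(1/\alpha)+\log(1/\delta),
\]
\[
\gamma_k=2^{-k}\alpha,\qquad n_k=\lceil C_0\Lambda/\gamma_k\rceil,\qquad w_k=24L_b^2\gamma_k/m.
\]
Note that $\alpha^2/2\le\gamma_K\le\alpha^2$. Let $\clip$ be the projection onto $[-A,A]$. The derivative of $u\mapsto\E[\ell(y,u)\mid x]$ is $\phi(u)-\E[y\mid x]$, so by (A5) clipping never increases the risk.

\begin{algorithm}[h]
\caption{Multilevel Secant Boosting (one stage; the first stage starts from $f_0$)}\label{alg:multi}
\begin{algorithmic}[1]
\Require A predictor $f$ with $|f|\le A$. Put $g^{(-1)}=f$.
\For{$k=0,\dots,K$}
\State Fit $g^{(k)}=f+\theta^\top b(f)$ by minimizing the loss on $n_k$ new points over $\|\theta\|_2\le1/B_2$.
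\If{$k=0$}
\State Estimate $\Delta=R(f)-R(g^{(0)})$ by its mean $\hat\Delta$ on $n_0$ new points.
\State If $\hat\Delta\ge2\alpha$, end this stage and start a new one from $\clip(g^{(0)})$.
\EndIf
\State Estimate $S_k=\E\big[\big(b(g^{(k)})-b(g^{(k-1)})\big)r(f)\big]$ by its mean $\hat S_k$ on $n_0$ new points.
\If{$\|\hat S_k\|_2\ge2\alpha$}
\State Set $d=\hat S_k^\top\big(b(g^{(k)})-b(g^{(k-1)})\big)/\|\hat S_k\|_2$.
\State End this stage and start a new one from $\clip\big(f+\frac{\alpha}{Lw_k}d\big)$.
\EndIf
\EndFor
\State Stop and \Return $\hat g=g^{(K)}$.
\end{algorithmic}
\end{algorithm}

Put $c=\min\{1,m/(48LL_b^2)\}$, $I=3(K+1)\lceil1+R(f_0)/(c\alpha)\rceil$, and $\delta'=\delta/I$. Then $\log(2/\delta')\le C\Lambda$. For each batch we specify a success event, one of \eqref{eq:fit}, \eqref{eq:delta} and \eqref{eq:S} below. Each has conditional probability at least $1-\delta'$, given any history in which all earlier batches succeeded.

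\textbf{Accuracy of the Fits.} Fix a stage, and write $g_\theta=f+\theta^\top b(f)$ for $\|\theta\|_2\le1/B_2$. Then $|g_\theta|\le A+1$. Let $\theta_*$ minimize $R(g_\theta)$ over this ball, and write $g_*=g_{\theta_*}$. By (A5), \eqref{eq:expand} and first-order optimality,
\begin{equation}\label{eq:growth}
\frac m2\|g_\theta-g_*\|_{\mathcal D}^2\le R(g_\theta)-R(g_*).
\end{equation}
The excess loss $Z_\theta=\ell(y,g_\theta(x))-\ell(y,g_*(x))$ is $B_rB_2$-Lipschitz in $\theta$. It satisfies $|Z_\theta|\le2B_r$ and, by \eqref{eq:growth}, $\E Z_\theta^2\le(2B_r^2/m)\E Z_\theta$. Take a net of the ball with mesh $\gamma_k/(6B_rB_2)$ and at most $(1+12B_r/\gamma_k)^p$ points. The logarithm of its size is at most $C\Lambda$. Write $\bar Z_\theta$ for the batch mean. By \eqref{eq:bern}, a union bound and the AM--GM inequality, with probability at least $1-\delta'$ every point of the net satisfies
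\[
\E Z_\theta\le2\bar Z_\theta+C\Lambda/n_k.
\]
This extends to the whole ball at an additive cost of $\gamma_k/2$. The empirical minimizer has $\bar Z_\theta\le0$, so for $C_0$ large enough,
\begin{equation}\label{eq:fit}
R(g^{(k)})\le R(g_*)+\gamma_k.
\end{equation}

\textbf{Accuracy of the Risk Test.} By \eqref{eq:fit} and $R(g_*)\le R(f)$, we have $\Delta+2\alpha\ge\alpha$. Strong convexity and \eqref{eq:fit} also give
\begin{equation}\label{eq:first}
\frac m4\|g^{(0)}-f\|_{\mathcal D}^2\le R(f)+R(g^{(0)})-2R\Big(\frac{f+g^{(0)}}2\Big)\le\Delta+2\alpha.
\end{equation}
The loss difference averaged in $\hat\Delta$ is thus bounded by $B_r$ and has second moment at most $C(\Delta+2\alpha)$. By \eqref{eq:bern}, for $C_0$ large enough, with probability at least $1-\delta'$,
\begin{equation}\label{eq:delta}
|\hat\Delta-\Delta|\le(\Delta+2\alpha)/4.
\end{equation}
On this event, $\hat\Delta\ge2\alpha$ implies $\Delta\ge\alpha$, and $\hat\Delta<2\alpha$ implies $\Delta\le4\alpha$.

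\textbf{Accuracy of the Secant Tests.} Whenever the algorithm estimates $S_k$, we have
\[
\|g^{(k)}-g^{(k-1)}\|_{\mathcal D}^2\le24\gamma_k/m.
\]
For $k=0$, this follows from \eqref{eq:first} and $\Delta\le4\alpha$. For $k\ge1$, \eqref{eq:growth} and \eqref{eq:fit} bound the left side by $4(\gamma_k+\gamma_{k-1})/m=12\gamma_k/m$. By (A3),
\begin{equation}\label{eq:wk}
\E\big\|b(g^{(k)})-b(g^{(k-1)})\big\|_2^2\le w_k\le C\alpha.
\end{equation}
The vector averaged in $\hat S_k$ has norm at most $2B_2B_r$ and second moment at most $C\alpha$. By \eqref{eq:bern}, for $C_0$ large enough, with probability at least $1-\delta'$,
\begin{equation}\label{eq:S}
\|\hat S_k-S_k\|_2\le\alpha.
\end{equation}

\textbf{Progress and Cost.} Suppose that all batches so far have succeeded. A stage ended by the risk test lowers the risk by at least $\alpha$. If a stage is ended by the secant test at level $k$, then $\E[d\,r(f)]\ge\alpha$ by \eqref{eq:S}, and $\|d\|_{\mathcal D}^2\le w_k$ by \eqref{eq:wk}. By \eqref{eq:expand} and \eqref{eq:D},
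\[
R\Big(f+\frac\alpha{Lw_k}d\Big)\le R(f)-\frac{\alpha^2}{2Lw_k}=R(f)-\frac m{48LL_b^2}\,2^k\alpha.
\]
In both cases, a restart at level $k$ lowers the risk by at least $c2^k\alpha$. The levels $k_1,k_2,\dots$ of the restarts therefore satisfy
\[
\sum_j2^{k_j}\le\frac{R(f_0)}{c\alpha}.
\]
In particular, there are at most $1+R(f_0)/(c\alpha)$ stages, each drawing at most $3(K+1)$ batches. A first failure, if there is one, must occur among the first $I$ batches, so its probability is at most $I\delta'=\delta$. Otherwise the algorithm stops.

A stage that ends at level $k$ makes $k+1\le2^k$ oracle calls and uses at most $3\sum_{j\le k}n_j\le C2^k\Lambda/\alpha$ points. The final stage has $2^K\le2/\alpha$. The totals are thus at most $C/\alpha$ oracle calls and $C\Lambda/\alpha^2$ points.

\textbf{Error of the Output.} In the final stage, $\|S_k\|_2\le3\alpha$ for every $k$, and $R(f)-R(g_*)\le\Delta+\alpha\le5\alpha$. Since the secants telescope,
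\[
\Ep(\hat g)=\E[b(f)\,r(\hat g)]+\sum_{k=0}^KS_k+\E\big[\big(b(\hat g)-b(f)\big)\big(\phi(f)-\phi(\hat g)\big)\big].
\]
The sum has norm at most $3(K+1)\alpha$. By \eqref{eq:growth} and \eqref{eq:fit}, $\|\hat g-f\|_{\mathcal D}^2\le24\alpha/m$, so the last term has norm at most $24LL_b\alpha/m$.

For the first term, let $e_*=\E[b(f)r(g_*)]$. Optimality of $\theta_*$ on the ball gives $\theta_*^\top e_*=\|e_*\|_2/B_2$, and \eqref{eq:expand} gives $\theta_*^\top e_*\le R(f)-R(g_*)$. Hence $\|e_*\|_2\le5B_2\alpha$. Finally, by \eqref{eq:growth}, \eqref{eq:fit} and $\gamma_K\le\alpha^2$,
\[
\big\|\E[b(f)\,r(\hat g)]-e_*\big\|_2\le B_2L\|\hat g-g_*\|_{\mathcal D}\le B_2L\sqrt{2/m}\;\alpha.
\]
Adding these bounds gives $\|\Ep(\hat g)\|_2\le C\alpha\log(1/\alpha)$. \qed

\begin{thebibliography}{99}

\bibitem[Bach(2010)]{bach2010}
F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.

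\bibitem[Bartlett and Mendelson(2006)]{bartlett2006}
P.~L. Bartlett and S.~Mendelson. Empirical minimization. \emph{Probability Theory and Related Fields}, 135, 2006.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Casacuberta et~al.(2026)]{casacuberta2026}
S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Agnostic learning by imitating. arXiv:2611.05346, 2026.

\bibitem[Collina et~al.(2026)]{collina2026}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[Giles(2008)]{giles2008}
M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.

\bibitem[Globus-Harris et~al.(2023)]{globus2023}
I.~Globus-Harris, D.~Harrison, M.~Kearns, A.~Roth, and J.~Sorrell. Multicalibration as boosting for regression. In \emph{ICML}, 2023.

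\bibitem[Globus-Harris and Livni~Navon(2026)]{globus2026}
I.~Globus-Harris and I.~Livni~Navon. Augmented feature boosting for multicalibration. arXiv:2609.33891, 2026.

\bibitem[Gopalan et~al.(2022)]{gopalan2022}
P.~Gopalan, M.~P. Kim, M.~Singhal, and S.~Zhao. Low-degree multicalibration. In \emph{COLT}, 2022.

\bibitem[Haimovich et~al.(2026)]{haimovich2026}
D.~Haimovich, F.~Linder, L.~Perini, N.~Tax, and M.~Vojnovi\'c. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Jin et~al.(2025)]{jin2025}
H.~H. Jin, Z.~Ding, D.~D. Ngo, and Z.~S. Wu. Discretization-free multicalibration through loss minimization over tree ensembles. 2025.

\bibitem[Korpelevich(1976)]{korpelevich1976}
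G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody}, 12, 1976.

\bibitem[Nemirovski(2004)]{nemirovski2004}
A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15, 2004.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Noarov and Roth(2026)]{noarov2026}
G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[Okoroafor(2026)]{okoroafor2026}
P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

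\bibitem[Tax et~al.(2026)]{tax2026}
N.~Tax et~al. MCGrad: Multicalibration at web scale. 2026.

\bibitem[Tseng(2000)]{tseng2000}
P.~Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM Journal on Control and Optimization}, 38, 2000.

\bibitem[Ye and Li(2026)]{ye2026}
H.~Ye and H.~Li. Multicalibration boosting: Theory, convergence, and transferability. arXiv:2605.24364, 2026.

\end{thebibliography}

\end{document}
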